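# The Generalized KL Regularizer of Discrete Flow Matching Induces the Terminal KL Penalty up to $1/e+o(1)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a sharp converse to the regularization guarantee of DoMinO (Su et al., 2026), a framework for reward fine-tuning of Discrete Flow Matching (DFM) models. Its generalized KL regularizer compares jump rates along reference trajectories. It is known to dominate the divergence $\mathrm{KL}(p\|q)$ between the reference and fine-tuned terminal laws. We determine how much more it must charge.

We work in continuous time, with $d\ge2$ tokens and vocabulary size $M$. We minimize the regularizer over Markov policies with single-token jumps whose terminal laws approach $q$. Each model has bounded rates, but no common bound is imposed. The worst-case excess over $\mathrm{KL}(p\|q)$, across all references and targets, is
$$\frac1e+\Theta\Big(\frac{\log(dM)}{dM}\Big).$$
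The constant $1/e$ is needed even for exactly trained uniform-source DFM. For shifts of total variation $\delta\to0$, the worst-case excess over all $d$ and $M$ is $(1+o(1))\,\delta\log_2(1/\delta)$. The proofs rest on an exact reduction to a concave network flow problem, which we analyze with covering codes. In contrast, DoMinO's cross-entropy regularizer induces the zero penalty when the linear schedule runs to its endpoint.

## 1 Introduction

We determine, in the worst case over reference models, the penalty that the generalized KL (gKL) regularizer of Su et al. (2026) places on the distribution of generated samples. This penalty equals the terminal KL divergence up to $1/e+o(1)$ nats as $dM\to\infty$. The constant is optimal.

Reward fine-tuning needs a regularizer to keep samples natural. Su et al. (2026) argue that path-wise KL regularization is too restrictive for this purpose, since naturalness concerns only the final sample. They propose the gKL and cross-entropy regularizers as tractable substitutes for the terminal Total Variation (TV) distance. Their Theorems 6.2 and 6.3 bound that distance by the square root of each excess loss.

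These guarantees are one-sided. They show that a small loss forces a small shift. The motivation also requires a converse: a small shift should be achievable with a small loss.

There are three reasons to doubt such a converse. First, the gKL regularizer is itself a divergence between path measures. Second, fine-tuning cannot change the source distribution, and the reference sample may be nearly determined by its source noise. Third, a policy edits one token at a time and has no memory. Redirecting a sample may take $d$ edits, and each edit is made at a state that the reference may also visit.

We show that all three obstacles together cost only $1/e+o(1)$. The key observation is that the cost of passing mass through a state grows logarithmically in that mass. A policy can therefore collect the samples it wants to change on a sparse set of states and move them together. Covering codes provide such a set within one edit of every sequence.

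**Contributions.** All results concern the continuous-time model of Section 3, with the regularizers averaged over reference marginals.

- **Reduction.** For every pair of terminal laws, the worst-case excess of the gKL penalty over $\mathrm{KL}(p\|q)$ is exactly the value of a concave network flow problem (Theorem 4.1).
- **Sharp bounds.** The largest excess is $1/e+\Theta(\log(dM)/(dM))$ (Theorem 5.1). Standard uniform-source DFM approaches $1/e$ (Theorem 5.2). We also find sharp asymptotics for small shifts (Theorem 5.3).
- **Polynomial rates.** If the reference has token rates $O(1)$, token rates $d^{2+\varepsilon}$ suffice for the $1/e+o(1)$ bound, with vanishing TV error. The same policies approach any target with vanishing excess cross-entropy (Theorem 5.4).

## 2 Related Works

**Terminal Guarantees for Discrete Flows.** Girsanov's formula and data processing show that the gKL loss dominates the terminal KL divergence. Recent error analyses of discrete flows use this argument (Pham et al., 2026; Wan et al., 2026; Fu and Fan, 2026). Like the bounds of Su et al. (2026), it does not say how small the loss can be for a prescribed terminal law.

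**Path and Terminal Regularization.** A converse is known for memoryless references, whose source and sample are independent. There a Doob transform reaches any $q$ with the same support as $p$, and the path divergence equals the terminal one. Adjoint Matching (Domingo-Enrich et al., 2025) and its discrete version (So et al., 2026) rely on this condition. Passaro et al. (2026) instead add penalties on the generated distribution.

The Schrödinger problem (Léonard, 2014) minimizes the path KL in the direction opposite to ours. Entropic Talagrand inequalities bound its value under functional inequalities for the reference (Conforti and Ripani, 2018). To our knowledge, no earlier converse for the gKL loss covers references with arbitrary memory.

**Concave Flows and Covering Codes.** That concave costs favor shared routes is a classical idea (Gilbert, 1967; Zangwill, 1968). Our codes use the standard syndrome construction (Cohen et al., 1997). We connect them by the argument that makes a dominating set connected at three times its size (Duchet and Meyniel, 1982). Griggs (2019) builds spanning trees of hypercubes with many leaves from Hamming codes. The new elements here are the reduction from regularized fine-tuning and the resulting sharp bounds.

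## 3 Preliminaries

In this section, we fix the model class and recall the two regularizers.

**Continuous-Time Markov Chain.** Let $S=\mathcal V^d$ with $\mathcal V=\mathbb Z_M$ and $d,M\ge2$. Write $x\sim y$ if $x$ and $y$ differ in exactly one token. Each state has $N=d(M-1)$ neighbors.

A *velocity* is a bounded measurable family of jump rates $u_t(y,x)\ge0$ from $x$ to $y\sim x$, for $t\in[0,1]$. Its exit rate is $|u|_t(x)=\sum_{y\sim x}u_t(y,x)$. Its *token rate* $|u|^i_t(x)$ is the part of this sum that changes token $i$.

A *reference* consists of a source law $p_0$ and a velocity $u^{\rm ref}$. We write $p_t$ for its marginals and $p=p_1$. A *policy* is any velocity $u$, run from the same $p_0$. Its terminal law is $q^u$.

**Discrete Flow Matching.** With the mixture path and the linear schedule (Gat et al., 2024), the rate of changing token $i$ to $y^i$ is $\pi^i_t(y^i|x)/(1-t)$. Here $\pi^i_t(\cdot|x)$ is the model's posterior on $\mathcal V$. A velocity has this form exactly when $|u|^i_t(x)\le1/(1-t)$. We then call it *posterior-parameterized*.

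**Regularizers.** Let $D_{\rm gKL}(a,b)=a\log(a/b)-a+b$. The gKL regularizer, taken over the jump rates, is
$$\mathcal L(u)=\int_0^1\sum_xp_t(x)\sum_{y\sim x}D_{\rm gKL}\big(u^{\rm ref}_t(y,x),u_t(y,x)\big)\,dt .$$
For posterior-parameterized models, the cross-entropy regularizer minus its value at the reference is
$$\mathcal L_{\rm CE}(u)=\int_0^1\sum_xp_t(x)\sum_{i=1}^d\mathrm{KL}\big(\pi^{{\rm ref},i}_t(\cdot|x)\,\|\,\pi^i_t(\cdot|x)\big)\,dt .$$
Let $\mathbb P^{\rm ref}$ and $\mathbb P^u$ be the path measures. Girsanov's formula for jump processes (Léonard, 2012) and data processing give
$$\mathcal L(u)=\mathrm{KL}(\mathbb P^{\rm ref}\|\mathbb P^u)\ge\mathrm{KL}(p\|q^u).\tag{3.1}$$

Logarithms are natural unless a base is shown, and $\log_+=\max\{\log,0\}$. Sums of the form $\sum_xp(x)\log(\cdot)$ run over the support of $p$.

## 4 The Induced Terminal Penalty

In this section, we define the penalty that $\mathcal L$ induces on terminal laws and compute its worst case.

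### 4.1 Problem Statement

For a reward $r$ and a weight $\lambda>0$, the continuous-time DoMinO objective is
$$J(u)=\mathbb E_{q^u}[r]-\lambda\mathcal L(u).$$
Define the *induced penalty*
$$\mathcal D(q)=\lim_{\varepsilon\downarrow0}\ \inf\{\mathcal L(u):\mathrm{TV}(q^u,q)\le\varepsilon\}.$$
The expected reward is continuous in the terminal law, so
$$\sup_uJ(u)=\sup_q\big\{\mathbb E_q[r]-\lambda\mathcal D(q)\big\}.\tag{4.1}$$
By (3.1) and lower semicontinuity, $\mathcal D(q)\ge\mathrm{KL}(p\|q)$. When the right side is finite, we call the difference the *excess*. It is the unavoidable cost of regularizing paths in place of samples.

### 4.2 Reframe Fine-Tuning as a Network Flow

A *flow* from $p$ to $q$ assigns a mass $F(x,y)\ge0$ to each directed edge $x\to y$ with $x\sim y$. Its inflow $I_F(x)=\sum_yF(y,x)$ and outflow $O_F(x)=\sum_yF(x,y)$ must satisfy $p+I_F=q+O_F$. Define
$$\Phi(F)=\sum_xp(x)\log\Big(1+\frac{I_F(x)}{p(x)}\Big),\qquad B(p,q)=\inf_F\Phi(F).$$
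The *static reference* has $p_0=p$ and $u^{\rm ref}=0$. It is the exact DFM model for the identity coupling of $p$ with itself.

**Theorem 4.1 (Exact Worst-Case Penalty).** Suppose $\mathrm{KL}(p\|q)<\infty$. Every reference with terminal law $p$ satisfies
$$\mathcal D(q)\le\mathrm{KL}(p\|q)+B(p,q),$$
and the static reference gives equality. If the reference is posterior-parameterized, the inequality remains true when $\mathcal D$ uses only posterior-parameterized policies.

*Proof.* See Appendix A.1. ∎

By the last sentence, all upper bounds below hold within DoMinO's parameterization. All lower bounds use posterior-parameterized references and hold against every policy.

## 5 Theoretical Analysis

In this section, we bound the excess for arbitrary targets, then for small shifts, and finally under a polynomial rate budget.

### 5.1 The Sharp Constant $1/e$

Let $\Gamma(d,M)$ be the supremum of the excess over all references and all $q$ with $\mathrm{KL}(p\|q)<\infty$. Define
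$$G(p,q)=\sum_xp(x)\log_+\frac{q(x)}{p(x)}.$$
The elementary inequality $\log z\le z/e$ gives $G(p,q)\le1/e$.

**Theorem 5.1 (Sharp Additive Gap).** For every reference and every $q$,
$$\mathrm{KL}(p\|q)\le\mathcal D(q)\le\mathrm{KL}(p\|q)+G(p,q)+48\,\frac{\log(dM)}{dM}.\tag{5.1}$$
Moreover, for all $d,M\ge2$,
$$\frac1e+\frac15\,\frac{\log(dM)}{dM}\ \le\ \Gamma(d,M)\ \le\ \frac1e+48\,\frac{\log(dM)}{dM}.$$

*Proof.* See Appendix A.2. ∎

For the DNA task of Su et al. (2026), where $d=200$ and $M=4$, the proof gives $\Gamma<0.51$.

Theorem 5.1 transfers directly to fine-tuning. Let $V^\star=\sup_q\{\mathbb E_q[r]-\lambda\mathrm{KL}(p\|q)\}$ be the optimum under purely terminal regularization. By (4.1), every reward satisfies
$$V^\star-\lambda\,\Gamma(d,M)\le\sup_uJ(u)\le V^\star .$$
By (3.1), an $\varepsilon$-optimal policy for $J$ then has a terminal law that is $(\varepsilon+\lambda\Gamma)$-optimal for the terminal problem. The error does not depend on the range of the reward.

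The usual path-wise penalty $\mathrm{KL}(\mathbb P^u\|\mathbb P^{\rm ref})$ admits no such bound. For the static reference, it is infinite whenever $q^u\ne p$.

We next show that $1/e$ is also needed for standard pretraining. Let $M$ be even, and let $\sigma:\mathcal V\to\{\pm1\}$ take each value $M/2$ times. Let $\rho_\pm$ be the product laws with token marginals $(1\pm\sigma(y)/2)/M$. Set $p^{(a)}=a\rho_++(1-a)\rho_-$.

**Theorem 5.2 (Sharpness for Uniform-Source DFM).** Fix an even $M$ and $0<a<c<1$. Let the reference be the exact DFM model for $p^{(a)}$, with uniform source, independent coupling and linear schedule. Its token rates are at most $2$. As $d\to\infty$ through odd integers,
$$\mathcal D(p^{(c)})-\mathrm{KL}(p^{(a)}\|p^{(c)})\longrightarrow a\log(c/a).$$
The corresponding lower bound holds for $\mathcal L(u_d)$ along any policies with $\mathrm{TV}(q^{u_d},p^{(c)})\to0$.

*Proof.* See Appendix A.3. ∎

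Taking $a=1/e$ and $c\uparrow1$ recovers $1/e$. Reweighting two modes is therefore an asymptotically worst-case task.

### 5.2 Small Shifts

Let $\Gamma(d,M,\delta)$ be the same supremum, restricted to $\mathrm{TV}(p,q)\le\delta$.

**Theorem 5.3 (Sharp Excess for Small Shifts).**

1. Fix a non-integer $\alpha>0$ and let $k=\lceil\alpha\rceil$. If $N=d(M-1)\to\infty$ with $d\ge2k-1$, and $\delta=N^{-\alpha}$, then
$$\Gamma(d,M,\delta)/\delta\longrightarrow2k-1.$$
2. As $\delta\to0$,
$$\sup_{d,M}\Gamma(d,M,\delta)=\delta\log_2\frac1\delta+O\Big(\delta\log\log\frac1\delta\Big).$$

*Proof.* See Appendix A.4. ∎

The worst-case excess per unit of moved mass thus runs through $1,3,5,\dots$ as the shift shrinks.

Part 2 also gives a converse in terms of TV alone. If $q\ge p/2$ and $\delta=\mathrm{TV}(p,q)$, then $\mathrm{KL}(p\|q)\le2\delta$. With Pinsker's inequality, this yields
$$2\delta^2\le\mathcal D(q)\le(1+o(1))\,\delta\log_2(1/\delta)$$
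uniformly in $d$, $M$ and the reference.

### 5.3 Polynomial Rates and the Cross-Entropy Regularizer

The policies behind Theorem 4.1 act in a short window near $t=1$. The cross-entropy regularizer gives that window almost no weight.

**Proposition 5.1 (Cross-Entropy Induces No Penalty).** For every posterior-parameterized reference and every $q$, there are posterior-parameterized policies $u_n$ with $q^{u_n}\to q$ and $\mathcal L_{\rm CE}(u_n)\to0$.

*Proof.* See Appendix A.1. ∎

These policies may use very large rates. The next theorem shows that rates slightly above $d^2$ already give both conclusions asymptotically.

**Theorem 5.4 (Polynomial Rates Suffice).** Fix $\gamma,\Lambda_0>0$ and let $d$ be sufficiently large. Take any $M$, any posterior-parameterized reference with token rates at most $\Lambda_0$, and any $q$. There is a posterior-parameterized policy $u$ that equals $u^{\rm ref}$ outside $[1-d^{-1-\gamma},\,1-d^{-2-3\gamma}]$ and satisfies
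$$\mathrm{TV}(q^u,q)=O\Big(\frac1{\log d}\Big),\qquad\mathcal L_{\rm CE}(u)=O(d^{-\gamma}),$$
$$\mathcal L(u)\le\mathrm{KL}(p\|q)+\frac1e+O\Big(\frac{\log\log d}{\sqrt{\log d}}\Big).$$
Its token rates are at most $d^{2+3\gamma}$. The constants and the threshold on $d$ depend only on $\gamma$ and $\Lambda_0$.

*Proof.* See Appendix A.5. ∎

By Theorem 5.2, the constant $1/e$ is optimal here when $\Lambda_0\ge2$.

The cross-entropy statements do not contradict Theorem 6.2 of Su et al. (2026), whose hidden constant depends on a rate bound. They show that this dependence cannot be removed.

## 6 Discussion and Conclusion

We gave a converse for DoMinO's gKL regularizer with an optimal constant and an optimal order of remainder. The result supports the original motivation: when the policy class is unrestricted, this regularizer constrains little beyond the terminal law. The cross-entropy regularizer behaves differently, and its protection depends on limiting the rates.

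The analysis has several limits. It treats continuous time and reference marginals, so it does not cover Euler discretization or estimates on the policy's own rollouts. The upper bounds are existence results. They use policies that can edit generated tokens, and they make no claim about network capacity, training, or a fixed rate cap. The lower bounds on the remainder in Theorem 5.1, and those in Theorem 5.3, use the static reference. We do not claim them for independent couplings.

## Impact Statement

This work is theoretical. It cautions against reading a small cross-entropy regularizer as evidence of small distributional drift when rates are not controlled.

# Appendix

## A Proofs of Main Text

We use the flow decomposition theorem (Ahuja et al., 1993). It states that a flow from $p$ to $q$ is a nonnegative combination of directed cycles and simple directed paths. The paths starting at $x$ have total weight $(p-q)_+(x)$, and those ending at $x$ have total weight $(q-p)_+(x)$.

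Cancelling a directed cycle does not increase $\Phi$. Hence acyclic flows suffice in the definition of $B$.

### A.1 Proof of Theorem 4.1 and Proposition 5.1

We first record the effect of adding jumps near the terminal time.

**Lemma A.1 (Late Perturbations).** Suppose $|u^{\rm ref}|\le\Lambda$. Let $v$ be a velocity that vanishes for $t<1-\eta$, and let $K_v$ be its transition kernel over $[1-\eta,1]$. Set $u=u^{\rm ref}+v$.

- (a) $\mathrm{TV}(q^u,pK_v)\le2\eta\Lambda$.
- (b) $\mathcal L(u)\le\int\sum_xp_t(x)|v|_t(x)\,dt$.
- (c) The function $\bar p(x)=\sup_{t\in[1-\eta,1]}p_t(x)$ satisfies $\bar p\ge p$ and $\sum_x(\bar p-p)(x)\le\eta\Lambda$.
- (d) Suppose the reference is posterior-parameterized with token rates at most $\Lambda_0$. Suppose also that $|v|^i_t\le\theta/(1-t)$ and $\eta\Lambda_0\le(1-\theta)/2$ for some $\theta<1$. Then $u$ is posterior-parameterized, and $\mathcal L_{\rm CE}(u)\le\eta d\log\frac2{1-\theta}$.

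*Proof.* For (a), realize $u$ by superposing jumps of $u^{\rm ref}$ and jumps of $v$. Its law at time $1-\eta$ is $p_{1-\eta}$, which is within $\eta\Lambda$ of $p$ in TV. A jump of the first kind occurs afterwards with probability at most $\eta\Lambda$.

Part (b) follows from $D_{\rm gKL}(a,a+b)\le b$.

For (c), the Kolmogorov equation gives $p_t(x)-p(x)\le\Lambda\int_{1-\eta}^1p_s(x)\,ds$ on the window. Take the supremum in $t$ and sum over $x$.

For (d), adding $v$ can only increase the posterior entries at symbols other than $x^i$. Their terms in the KL divergence are therefore nonpositive. The entry at $x^i$ is at least $1-\eta\Lambda_0-\theta\ge(1-\theta)/2$. So the posterior is valid, and each token contributes at most $\log\frac2{1-\theta}$ throughout the window. ∎

*Proof of the upper bound in Theorem 4.1.* Take an acyclic flow $F$ from $p$ to $q$, and set $h=p+I_F=q+O_F$. Fix $\ell<\infty$. For each $x$ with $O_F(x)>0$, let
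$$\ell(x)=\min\{\ell,\ \log(h(x)/q(x))\}.$$

Let $g(t)=1/(2(1-t))$. Starting at time $1-\eta$, assign consecutive time intervals to these states in a topological order of $F$. Choose the interval of $x$ so that $g$ has integral $\ell(x)$ over it. On that interval set
$$v_t(y,x)=g(t)\,F(x,y)/O_F(x),$$
and set all other rates of $v$ to zero. Since $\int_{1-\eta}^1g=\infty$, the intervals end before time $1$. Thus $v$ is bounded.

During its interval, $x$ keeps a fraction $e^{-\ell(x)}$ of its mass and sends the rest in proportion to $F(x,\cdot)$. Suppose each kept fraction were $q(x)/h(x)$, and start from $p$. By induction, $x$ would hold $h(x)$ at its turn, send $F(x,y)$ to each $y$, and keep $q(x)$. The actual fractions converge to these values as $\ell\to\infty$. Hence $pK_v\to q$, and $K_v$ does not depend on $\eta$.

By Lemma A.1(b) and (c),
$$\mathcal L(u)\le\sum_xp(x)\log\frac{h(x)}{q(x)}+\eta\Lambda\ell=\mathrm{KL}(p\|q)+\Phi(F)+\eta\Lambda\ell .$$
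Take $\eta=\ell^{-2}$ and let $\ell\to\infty$. Lemma A.1(a) gives $q^u\to q$. Taking the infimum over $F$ proves the bound. Lemma A.1(d) with $\theta=1/2$ proves the claim about parameterization. ∎

*Proof of Proposition 5.1.* The convergence $q^u\to q$ above does not use finiteness of $\mathrm{KL}(p\|q)$. For the same policies, Lemma A.1(d) gives $\mathcal L_{\rm CE}(u)\le\eta d\log4\to0$. ∎

*Proof of equality in Theorem 4.1.* For the static reference and any policy $u$,
$$\mathcal L(u)=\sum_xp(x)\,\ell_u(x),\qquad\ell_u(x)=\int_0^1|u|_t(x)\,dt .$$
After its first visit to $x$, the policy's chain stays there until time $1$ with probability at least $e^{-\ell_u(x)}$. By the strong Markov property,
$$q^u(x)\ge e^{-\ell_u(x)}\,\mathbb P^u(\text{visit }x).$$

Erase loops from the trajectory to obtain a simple path from $X_0$ to $X_1$. Let $F(x,y)$ be the probability that this path uses the edge $x\to y$. Then $F$ is a flow from $p$ to $q^u$ with entries at most $1$.

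A simple path enters each state at most once and never enters its starting state. So $p(x)+I_F(x)\le\mathbb P^u(\text{visit }x)$, and
$$\mathcal L(u)\ge\sum_xp(x)\log\frac{p(x)+I_F(x)}{q^u(x)}=\mathrm{KL}(p\|q^u)+\Phi(F).$$

Now take policies with $q^{u_n}\to q$ and $\mathcal L(u_n)\to\mathcal D(q)$. A subsequence of their flows converges to a flow from $p$ to $q$. Continuity of $\Phi$ and lower semicontinuity of KL give $\mathcal D(q)\ge\mathrm{KL}(p\|q)+B(p,q)$. ∎

### A.2 Proof of Theorem 5.1

Call $C\subseteq\mathcal V^d$ a *$k$-covering* if every state is within Hamming distance $k$ of $C$. Its density is $|C|/M^d$. The next two lemmas hold for every $d\ge1$.

**Lemma A.2 (Sparse Coverings).** There is a $1$-covering of density at most $8/(dM)$.

*Proof.* Let $n=\lfloor\log_2M\rfloor$. We claim that $\mathbb F_2^{n+j}$ is covered by the images of $2^{j+1}-1$ linear maps defined on $\mathbb F_2^n$.

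This is clear for $j=0$. For $j\ge1$, the $2^j$ maps $z\mapsto(z,z_1a)$ with $a\in\mathbb F_2^j$ cover all vectors whose first coordinate is $1$. The remaining vectors form a copy of $\mathbb F_2^{n+j-1}$. By induction, $2^j-1$ more maps cover them.

Choose the largest $j$ with $2^{j+1}-1\le d$, so that $2^j>d/4$. Pad the list with zero maps to obtain $A_1,\dots,A_d$. Fix a surjection $\phi:\mathcal V\to\mathbb F_2^n$, and let $s(x)=\sum_iA_i\phi(x^i)$.

For any $x$ and any $w\in\mathbb F_2^{n+j}$, we have $w-s(x)=A_iz$ for some $i$ and $z$. Replacing $x^i$ by a preimage of $\phi(x^i)+z$ changes $s(x)$ to $w$. Thus every fiber of $s$ is a $1$-covering. The smallest fiber has density at most $2^{-n-j}\le8/(dM)$. ∎

**Lemma A.3 (Connecting a Covering).** Let $C$ be a $k$-covering with $k\ge1$. The Hamming graph has a spanning tree with a root $o$ and a subtree $H\ni o$ such that:

- $|H|\le(2k+1)|C|$;
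- $H$ has depth at most $(2k+1)d$;
- every state is within tree distance $k$ of $H$.

In particular, the tree has diameter $D\le(4k+2)d+2k\le8kd$.

*Proof.* Fix $o\in C$. From each other $c\in C$, walk $\min\{k+1,\operatorname{dist}(c,o)\}$ steps along a geodesic toward $o$. Then walk at most $k$ steps to a nearest codeword. That codeword is strictly closer to $o$ than $c$ is.

Let $H$ consist of $C$ and the vertices of these walks. Each walk adds at most $2k$ vertices. Concatenating at most $d$ walks connects any vertex of $H$ to $o$ within $H$.

Take a breadth-first spanning tree of $H$ rooted at $o$. Attach each remaining state to a neighbor that is closer to $H$. ∎

**Lemma A.4 (Tree Routing).** In the setting of Lemma A.3, let $\beta\ge|H|/M^d$ and $\delta=\mathrm{TV}(p,q)$. Then
$$B(p,q)\le(2k-1)\delta+\beta\log(1+D/\beta).$$
For $k=1$, the first term can be replaced by $G(p,q)$.

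*Proof.* A uniformly random translate of $H$ in $\mathbb Z_M^d$ has expected $p$-mass $|H|/M^d$. After translating the tree, we may assume $p(H)\le\beta$.

Transport $(p-q)_+$ to $(q-p)_+$ along tree paths, and let $F$ be the resulting flow. Its total inflow is at most $D\delta\le D$. The function $z\mapsto z\log(1+D/z)$ is increasing, so Jensen's inequality gives
$$\sum_{x\in H}p(x)\log\Big(1+\frac{I_F(x)}{p(x)}\Big)\le\beta\log(1+D/\beta).$$

A tree path that meets $H$ enters at most $k-1$ states before $H$ and at most $k$ states after $H$. A path that avoids $H$ has at most $2k-2$ edges. Since $\log(1+z)\le z$, the states outside $H$ contribute at most $(2k-1)\delta$.

If $k=1$, those states are leaves. Their inflow is $(q-p)_+$, so they contribute at most $G(p,q)$. ∎

*Proof of Theorem 5.1.* We may assume $\mathrm{KL}(p\|q)<\infty$. Apply Lemmas A.2–A.4 with $k=1$, $\beta=24/(dM)$ and $D\le8d$. This gives
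$$B(p,q)\le G(p,q)+\frac{24}{dM}\log\Big(1+\frac{d^2M}3\Big)\le G(p,q)+48\,\frac{\log(dM)}{dM}.$$
Theorem 4.1 now yields (5.1) and the upper bound on $\Gamma$.

For $d=200$ and $M=4$, Lemma A.2 has $n=2$ and $j=6$. We may then use $\beta=3/256$ and $D\le1202$, which gives a remainder below $0.136$.

For the lower bound, fix a state $z$. Let $p(z)=1/e$, and give all other states a common mass $w$. Let $q=(1-\varepsilon)\mathbf 1_{\{z\}}+\varepsilon p$. Consider any flow $F$ from $p$ to $q$.

Since $p(z)+I_F(z)\ge q(z)$, the state $z$ contributes at least $e^{-1}\log(e\,q(z))$ to $\Phi(F)$.

In a decomposition of $F$, paths of total weight $(1-\varepsilon)w$ run from each $x\ne z$ to $z$. At least one third of these starting states are not adjacent to $z$, because
$$M^d-1\ge N+\binom d2(M-1)^2\ge\frac32N.$$
For $y\ne z$, let $I'(y)\le I_F(y)$ be the weight of the paths whose first step enters $y$. Then
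$$I'(y)\le Nw,\qquad\sum_{y\ne z}I'(y)\ge\frac{(1-\varepsilon)(1-1/e)}3\ge\frac{1-\varepsilon}5 .$$
We have $N\le dM-1$. By concavity, $\log(1+s)\ge s\log(dM)/(dM)$ for $0\le s\le N$. Therefore
$$B(p,q)\ge\frac{\log(e\,q(z))}e+\frac{1-\varepsilon}5\cdot\frac{\log(dM)}{dM}.$$
Apply the equality case of Theorem 4.1 and let $\varepsilon\to0$. ∎

### A.3 Proof of Theorem 5.2

Write $\sigma_i=\sigma(x^i)$, $m(x)=\sum_i\sigma_i$ and $A=\{x:m(x)>0\}$. We first compute the reference velocity.

Let $Z\sim p^{(a)}$. On the mixture path, each token independently equals $Z^i$ with probability $t$ and is uniform otherwise. Given the component $\rho_\pm$, the tokens are therefore independent with law $(1\pm t\sigma(y)/2)/M$. The reference chain has these same marginals $p_t$.

Set $b=\frac12\log\frac a{1-a}$. Given all noisy tokens except token $i$, the law of $Z^i$ is $(1+\mu_i\sigma(y))/M$, where
$$\mu_i=\tfrac12\tanh\big(b+(m(x)-\sigma_i)\operatorname{artanh}(t/2)\big).$$
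By Bayes' rule, token $i$ jumps to a symbol $y\ne x^i$ at rate
$$\frac{\pi^{{\rm ref},i}_t(y|x)}{1-t}=\frac{1+\mu_i\sigma(y)}{M(1+t\mu_i\sigma_i)}.\tag{A.1}$$
Since $|\mu_i|\le1/2$, the token rates are at most $2$.

The next lemma says that the source noise nearly determines the final mode. Its first half is a fluid limit argument in the style of Kurtz (1970).

**Lemma A.5 (The Source Determines the Mode).** There are sets $A_0\subseteq S$ such that, as $d\to\infty$ through odd integers,
$$\mathbb P^{\rm ref}\big(\mathbf 1\{X_0\in A_0\}\ne\mathbf 1\{X_1\in A\}\big)\to0.$$

*Proof.* Fix $s_0>0$, and let $\xi_s=m(X_{s/\sqrt d})/\sqrt d$ for $0\le s\le s_0$. Implied constants in this proof may depend on $s_0$.

By (A.1), with $t=s/\sqrt d$, the drift of $\xi_s$ is
$$\frac1d\sum_i\frac{\mu_i-\sigma_i}{1+t\mu_i\sigma_i}=\frac12\tanh\Big(b+\frac{s\xi_s}2\Big)+O\Big(\frac{1+|\xi_s|}{\sqrt d}\Big).$$
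Here we used $(m-\sigma_i)\operatorname{artanh}(t/2)=mt/2+O(t+dt^3)$.

The explicit marginals give $\mathbb E\xi_s^2\le1+s^2/4$. The expected number of jumps up to $s_0$ is at most $2s_0\sqrt d$, and each changes $\xi$ by at most $2/\sqrt d$. So the martingale part of $\xi$ has second moment at most $8s_0/\sqrt d$.

Let $\varphi_s$ be the flow of $\dot\xi=\frac12\tanh(b+s\xi/2)$. This vector field is $(s_0/4)$-Lipschitz in $\xi$. Grönwall's inequality gives
$$\mathbb E|\xi_{s_0}-\varphi_{s_0}(\xi_0)|=O(d^{-1/4}).$$
By the central limit theorem, $\xi_{s_0}$ converges in law to a mixture of $\mathcal N(\pm s_0/2,1)$, which has no atom at $0$. Hence $\xi_{s_0}$ and $\varphi_{s_0}(\xi_0)$ have the same sign with probability tending to $1$.

It remains to control later sign changes. Since $d$ is odd, these occur only from states with $|m|=1$. We have
$$p_t(|m|=1)=2\binom d{(d+1)/2}2^{-d}\Big(1-\frac{t^2}4\Big)^{(d-1)/2}\le\frac2{\sqrt d}\,e^{-dt^2/16}.$$
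The exit rate is at most $2d$. So the expected number of sign changes after time $s_0/\sqrt d$ is at most $4\int_{s_0}^\infty e^{-s^2/16}ds$.

For each $d$, choose $A_0$ to minimize the probability in the lemma. Comparison with the set $\{\varphi_{s_0}(\xi_0)>0\}$ bounds the limit superior of that probability by the last expression. Let $s_0\to\infty$. ∎

*Proof of Theorem 5.2.* Write $p=p^{(a)}$ and $q=p^{(c)}$. The ratio $q/p$ lies in $[\frac{1-c}{1-a},\frac ca]$, and $\rho_+/\rho_-=3^m$. By the law of large numbers, $q/p$ converges in probability to the right endpoint under $\rho_+$ and to the left endpoint under $\rho_-$. Therefore
$$\mathrm{KL}(p\|q)\to a\log\frac ac+(1-a)\log\frac{1-a}{1-c},\qquad G(p,q)\to a\log\frac ca .$$
The upper bound follows from (5.1).

For the lower bound, note that $p(A)\to a$ and $q(A)\to c$. Partition the trajectories into
$$E_1=\{X_0\in A_0,\ X_1\in A\},\qquad E_2=\{X_0\notin A_0,\ X_1\notin A\},$$
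and the remainder $E_3$. By Lemma A.5, their reference probabilities tend to $a$, $1-a$ and $0$, and $p_0(A_0)\to a$.

Let $\mathrm{TV}(q^{u_d},q)\to0$. The policies keep the source law, so
$$\mathbb P^{u_d}(E_1)\le p_0(A_0)\to a,\qquad\mathbb P^{u_d}(E_2)\le q^{u_d}(S\setminus A)\to1-c.$$
Also $\mathbb P^{u_d}(E_3)\le1$. By (3.1) and data processing for this partition,
$$\liminf_d\mathcal L(u_d)\ge(1-a)\log\frac{1-a}{1-c}.$$
The right side exceeds the limit of $\mathrm{KL}(p\|q)$ by $a\log(c/a)$. To pass to $\mathcal D$, choose $u_d$ with TV error at most $1/d$ and $\mathcal L(u_d)\le\mathcal D(q)+1/d$. ∎

### A.4 Proof of Theorem 5.3

By Theorem 4.1, it suffices to bound $B$.

A graph whose closed neighborhoods all have size $W$ has a dominating set of density at most $(1+\log W)/W$ (Alon and Spencer, 2016, Theorem 1.2.2). For $1\le k\le d$, this gives a $k$-covering of that density, where
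$$W=\sum_{j=0}^k\binom dj(M-1)^j>d.$$
Apply Lemma A.4 with $\beta=(2k+1)(1+\log W)/W$. Then $D/\beta\le8W^3$. Whenever $\mathrm{TV}(p,q)\le\delta$, we obtain
$$B(p,q)\le(2k-1)\delta+O\big(k\log^2W/W\big),\tag{A.2}$$
with an absolute constant.

*Proof of Part 1.* We have $W\ge(N/k)^k$ and $\alpha<k$. So the remainder in (A.2) is $o(\delta)$, which proves the upper bound.

For the lower bound, let $p$ be uniform, with mass $w=M^{-d}$ at each state. Split $\mathcal V$ into two parts whose sizes differ by at most one. Let $U$ contain the states whose first $2k-1$ tokens all lie in the first part. Define $U'$ in the same way with the second part. Both sets have density at least $9^{-k}$. Set
$$q=p-\delta\,\mathrm{Unif}(U)+\delta\,\mathrm{Unif}(U').$$
Then $|p-q|\le9^k\delta w$, so $q\ge p/2$ for large $N$.

Decompose any flow from $p$ to $q$. Each path runs from $U$ to $U'$ and has at least $2k-1$ edges. Mark the heads of its first $k-1$ edges and of its last $k$ edges. These are $2k-1$ distinct states, each within distance $k-1$ of an endpoint of the path.

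Let $I'(x)\le I_F(x)$ be the weight of the paths that mark $x$. Then $\sum_xI'(x)=(2k-1)\delta$. Since $\alpha>k-1$,
$$\max_xI'(x)/w\le(N+1)^{k-1}9^k\delta\to0.$$
Hence $\Phi(F)\ge\sum_xw\log(1+I'(x)/w)\ge(1-o(1))(2k-1)\delta$, uniformly in $F$. ∎

*Proof of Part 2.* Let $n=\log_2(1/\delta)$ and $k=\lceil(n+3\log_2n)/2\rceil$.

If $d\le2k$, routing along geodesics gives $B\le d\delta\le2k\delta$. Otherwise $W\ge\sum_{j\le k}\binom{2k+1}j=4^k$, and the remainder in (A.2) is $O(k^34^{-k})=O(\delta)$. In both cases,
$$B\le\delta\,(n+3\log_2n+O(1)).$$

For the lower bound, take $M=2$ and $d=\lfloor n-\log_2n\rfloor$. Let $p$ be uniform, so that $w=2^{-d}\ge n\delta$. Obtain $q$ by moving mass $\delta$ from the all-zeros state to the all-ones state.

Every flow has total inflow at least $\delta$ into each of the $d$ layers of Hamming weight $1,\dots,d$. The function $z\mapsto w\log(1+z/w)$ is increasing and subadditive. Therefore
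$$B\ge d\,w\log(1+\delta/w)\ge d\,\delta\Big(1-\frac1{2n}\Big)\ge\delta\,(n-\log_2n-2).\qquad∎$$

### A.5 Proof of Theorem 5.4

We first move a sample into a rare set by editing a few tokens. Inside that set, all other tokens can be edited in parallel at little cost.

**Parameters.** Set
$$\eta=d^{-1-\gamma},\qquad\theta=\frac{1+\gamma}{1+2\gamma},\qquad g(t)=\frac\theta{1-t},\qquad\ell=2\log\log d.$$
The integral of $g$ over the window in the theorem is $(1+\gamma)\log d$.

Split the positions into blocks $J_1,J_2,J_3$. The first two have sizes $n_1=\lceil\sqrt{\log d}\rceil$ and $n_2=\lceil2\log_2d\rceil$.

Apply Lemmas A.2 and A.3 to $\mathcal V^{J_1}$ with $k=1$. The subtree $H$ has density at most $12/n_1$ and depth at most $3n_1$. Translate the tree uniformly at random, and call its root $o$. Independently choose a uniform marker $o'\in\mathcal V^{J_2}$. We define a policy for each outcome and fix one outcome at the end.

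**A process with memory.** Draw $(X,Y)$ from a maximal coupling of $p$ and $q$. A particle starts at $X$ at time $1-\eta$. If $X=Y$, it never moves. Otherwise it follows six stages.

1. If its $J_1$-block is outside $H$, the block moves to its parent in $H$.
2. The $J_1$-block climbs to $o$. For $j=3n_1,\dots,1$, there is one phase in which blocks at depth $j$ of $H$ move to their parents.
3. The $J_2$-block is overwritten by $o'$.
4. The $J_3$-block is overwritten by that of $Y$.
5. The $J_2$-block is overwritten by that of $Y$.
6. The $J_1$-block descends the tree to that of $Y$. For $j=0,\dots,3n_1$, there is one phase in which unfinished blocks at depth $j$ of $H$ take their next step.

Stages 1, 3, 4 and 5 have one phase each. The phases are consecutive deterministic time intervals. The integral of $g$ is $\ell+\log d$ over Stage 4 and $\ell$ over every other phase.

Within a phase, each required token change occurs independently at rate $g(t)$. A particle that fails to complete a phase is frozen from then on.

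The total integral of $g$ is $(6n_1+5)\ell+\log d$, so the phases fit in the window for large $d$. By a union bound, the particle fails to reach $Y$ with probability at most
$$(6n_1+2n_2+3)\,e^{-\ell}=O(1/\log d).$$

**Removing the memory.** We use the marginalization argument of flow matching (Gat et al., 2024). Let $v_t(y,x)$ be the particle's expected jump rate to $y$, given that it is at $x$ at time $t$. Set this rate to zero if $x$ has probability zero.

The particle's marginals solve the Kolmogorov equation for $v$. By uniqueness, $\mathrm{TV}(pK_v,q)=O(1/\log d)$. Also $|v|^i_t\le g(t)$.

Set $u=u^{\rm ref}+v$ and apply Lemma A.1 with $\Lambda=d\Lambda_0$. Parts (a) and (d) give the TV bound, the parameterization and the cross-entropy bound. The token rates are at most $1/(1-t)\le d^{2+3\gamma}$ on the window and at most $\Lambda_0$ elsewhere.

**Cost of Stage 1.** We bound $\mathcal L(u)$ by Lemma A.1(b). In Stage 1, only states whose $J_1$-block is outside $H$ have positive exit rate under $v$. They receive no particles during this stage. If such a state has $p(x)=0$, its rate is zero.

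If $p(x)>0$, the particle mass left at $x$ after Stage 1 is $\min\{p,q\}(x)+e^{-\ell}(p-q)_+(x)$. Thus
$$\int_{\text{Stage 1}}|v|_t(x)\,dt=\log\frac{p(x)}{\min\{p,q\}(x)+e^{-\ell}(p-q)_+(x)}\le\min\Big\{\ell,\ \log_+\frac{p(x)}{q(x)}\Big\}.$$
By Lemma A.1(c), this stage costs at most
$$\sum_xp(x)\log_+\frac{p(x)}{q(x)}+\eta d\Lambda_0\ell=\mathrm{KL}(p\|q)+G(p,q)+\Lambda_0\ell\,d^{-\gamma}.$$

**Cost of the other stages.** For every $t$, a uniformly translated set has expected $p_t$-mass equal to its density. We average over the translation and the marker.

- In each phase of Stages 2 and 6, $|v|_t\le g(t)$, and $v$ vanishes unless the $J_1$-block lies in the designated level of $H$. Each level is used at most twice. The expected cost is at most $24\ell/n_1$.
- In Stages 3 and 5, $|v|_t\le n_2g(t)$, and $v$ vanishes unless the $J_1$-block is $o$. The expected cost is at most $2n_2\ell\,2^{-n_1}$.
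- In Stage 4, $|v|_t\le d\,g(t)$, and $v$ vanishes unless the $J_2$-block is $o'$. The expected cost is at most $d(\ell+\log d)2^{-n_2}\le(\ell+\log d)/d$.

Since $n_2=O(n_1^2)$, the sum is $O(\ell/n_1)$. Fix a translation and a marker for which these stages cost no more than their mean. The earlier bounds hold for every outcome. Adding Stage 1 and using $G(p,q)\le1/e$ proves the theorem. ∎
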